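# Sharp regularity thresholds for the mean field optimal stopping rule in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean field optimal stopping with uncontrolled state, it is optimal to stop when the extended value function of Cosso and Perelli first equals the payoff $g$. We ask whether this rule is asymptotically optimal for the $N$-particle system, when its measure argument is either the limit law or the empirical measure. For Lipschitz dynamics and continuous rewards of quadratic growth, the values converge. Yet we construct models, with degenerate noise, in which the rule waits until the horizon with probability tending to one and earns the worst possible reward in the limit. For each version of the rule this can happen with a call payoff.

We then find the regularity of $g$ that excludes failure in every such model. With the limit law it is a Lipschitz gradient, or Lipschitz continuity if the volatility does not depend on the measure. With the empirical measure it is a continuous gradient of linear growth, or a modulus of continuity $o(r^{2/3})$ if the volatility does not depend on the measure. The four exponents $2,1,1,2/3$ are optimal. Continuity of $g$ suffices if the drift and rewards are bounded and the volatility is uniformly invertible and independent of the measure.

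## 1 Introduction

This article concerns the optimal stopping of a McKean–Vlasov diffusion

$$dX_t=b(t,X_t,\mu_t)\,dt+\sigma(t,X_t,\mu_t)\,dW_t,\qquad \mu_t=\mathbb P_{X_t},\quad \mu_0=\mu, \tag{1.1}$$

whose law is not influenced by the decision to stop. The coefficients are Lipschitz and the rewards are continuous with at most quadratic growth (Assumption (A) below). The value is

$$V=\sup_{\tau\le T}\mathbb E\Big[\int_0^\tau f(t,X_t,\mu_t)\,dt+g(X_\tau)\Big].$$

Cosso and Perelli [5] solve this problem through an extended value function $\tilde V(t,x,\nu)$. This is the value for an agent at $x$ who forecasts the population by restarting (1.1) at time $t$ from the law $\nu$. They prove the optimality of

$$\hat\tau=\inf\{t:\tilde V(t,X_t,\mu_t)=g(X_t)\}. \tag{1.2}$$

They also expect their problem to be the limit of that of a planner who faces the unstopped particle system

$$dX^{i,N}_t=b(t,X^{i,N}_t,\mu^N_t)\,dt+\sigma(t,X^{i,N}_t,\mu^N_t)\,dW^i_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^{j,N}_t}. \tag{1.3}$$

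The values do converge, by a routine argument (Proposition 2.2). Our aim is to determine how far the optimality of the *rule* (1.2) extends to (1.3). The first particle can apply it in two ways, which we call the *limit rule* and the *empirical rule*:

$$\begin{aligned}\tau^N_L&=\inf\{t:\tilde V(t,X^{1,N}_t,\mu_t)=g(X^{1,N}_t)\},\\ \tau^N_E&=\inf\{t:\tilde V(t,X^{1,N}_t,\mu^N_t)=g(X^{1,N}_t)\}.\end{aligned}$$

A rule is *asymptotically optimal* if its expected reward in (1.3) tends to $V$.

We show that each rule can fail completely. In our examples the horizon is $2$ and the limit problem has the unique optimal time $1$, while the rule waits until time $2$ with probability tending to one (Theorems 3.1 and 3.2). We also prove matching positive results (Theorem 4.1). In the following summary, $p$ is one coordinate of the state, and *measure-free* means $\sigma=\sigma(t,x)$.

| Rule | Volatility | Asymptotically optimal in every model satisfying (A) if | Fails in some model for |
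|---|---|---|---|
| limit | general | $\nabla g$ is Lipschitz | $g=p^+$, or $g=\lvert p\rvert^\beta$ with $0<\beta<2$ |
| limit | measure-free | $g$ is Lipschitz | $g=\lvert p\rvert^\beta$ with $0<\beta<1$ |
| empirical | general | $\nabla g$ is continuous, of linear growth | $g=p^+$ |
| empirical | measure-free | $g$ has modulus $o(r^{2/3})$ | $g=(p^+)^{2/3}$ |

The exponents have a simple heuristic explanation. Waiting for a time $h$ costs about $h$. Under the limit rule the measure is wrong from the outset, so the forecast of the state errs by $h^{1/2}$ through the volatility and by $h$ through the drift. Under the empirical rule the measure is initially exact and then departs from its forecast like $h^{1/2}$, so these errors become $h$ and $h^{3/2}$. If $g$ turns the error into an apparent gain larger than $h$, a short wait looks profitable.

For the examples, the difficulty is to sustain this illusion at every instant, for all large $N$, with one set of coefficients. For the positive results, it is that $\tilde V-g$ can be positive but arbitrarily small, so that convergence of values says nothing about the continuation region. We instead bound the forecast error *per unit of expected waiting time*.

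All our examples have degenerate noise. When $b,f,g$ are bounded and $\sigma$ is measure-free with bounded inverse, both rules are asymptotically optimal for every continuous $g$ (Theorem 5.1).

Convergence of finite-population values is known for several problems in which stopping acts on the dynamics; see Talbi, Touzi and Zhang [13], Cardaliaguet, Jackson and Souganidis [4], and Bayraktar, Ekren and He [2]. For an uncontrolled state, Belomestny and Schoenmakers [3] analyse a particle method with finitely many exercise dates, and Djehiche and Martini [6] study limits of the optimal times of particle problems. We go in the opposite direction, from the limit rule to the particles. In discrete time and on a finite state space, Magnino, Zhu and Laurière [9] obtain near-optimality of mean field stopping policies under Lipschitz assumptions, including on the policy.

The closest negative result we know is due to Bäuerle and Höfer [1, Section 6.3]. They give a finite-state control example, adapted from queueing networks, in which a discontinuous mean field feedback is not asymptotically optimal. There the feedback steers the population, whereas here it has no effect on it. Robustness to model error is studied by Pradhan and Yüksel [10] for non-degenerate controlled diffusions, and by Rigby, Frey and Schlögl [11] for American options. An agent who never stops because some small gamble always looks attractive appears in Ebert and Strack [7], where the cause is probability weighting. We are not aware of earlier regularity thresholds for the present question.

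Section 2 sets up the two problems. Section 3 contains the counterexamples and Section 4 the matching positive results. Section 5 treats non-degenerate noise.

## 2 The mean field problem and the particle system

**Probabilistic framework.** Fix $T>0$ and $\mu\in\mathcal P_2(\mathbb R^d)$. We write $\mathcal W_2$ for the Wasserstein distance, $\|\nu\|_2=\mathcal W_2(\nu,\delta_0)$, and $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$ for $\mathbf x\in(\mathbb R^d)^N$. The probability space carries random variables $\xi^1,\xi^2,\dots$ of law $\mu$ and $m$-dimensional Brownian motions $W^0,W^1,\dots$, all independent, together with any further independent variables we need. All filtrations are completed, and $\mathbb F^N$ is the one generated by $(\xi^i,W^i)_{1\le i\le N}$. We always work under the hypotheses of [5].

**Assumption (A).** *The functions $b,\sigma,f$ are measurable, and:*

1. *$b,\sigma$ are Lipschitz in $(x,\nu)$ and bounded at $(0,\delta_0)$, uniformly in $t$;*
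2. *$f$ is uniformly continuous in $(x,\nu)$ on bounded sets, uniformly in $t$, and $g$ is continuous;*
3. *$|f(t,x,\nu)|+|g(x)|\le K(1+|x|^2+\|\nu\|_2^2)$ for some $K$.*

**The limit problem.** Let $(\mathbb P^{t,\nu}_s)_{s\ge t}$ be the flow of laws of the equation in (1.1), started at time $t$ from $\nu$. In particular $\mathbb P^{t,\mu_t}_s=\mu_s$. The *forecast* from $(t,x,\nu)$ is the solution of

$$d\hat X_s=b(s,\hat X_s,\mathbb P^{t,\nu}_s)\,ds+\sigma(s,\hat X_s,\mathbb P^{t,\nu}_s)\,dW_s,\qquad \hat X_t=x. \tag{2.1}$$

The extended value function is

$$\tilde V(t,x,\nu)=\sup_\theta\mathbb E\Big[\int_t^\theta f(s,\hat X_s,\mathbb P^{t,\nu}_s)\,ds+g(\hat X_\theta)\Big], \tag{2.2}$$

where $\theta$ ranges over the $[t,T]$-valued stopping times of $(W_s-W_t)_{s\ge t}$. The function $w=\tilde V-g$ is nonnegative and vanishes at time $T$. Let $X^i$ solve (1.1) with data $(\xi^i,W^i)$, and put

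$$G_t=\int_0^tf(s,X^1_s,\mu_s)\,ds+g(X^1_t),\qquad \mathcal S_t=G_t+w(t,X^1_t,\mu_t).$$

**Proposition 2.1** ([5, Proposition 3.2 and Theorem 4.1]). *The function $\tilde V$ is continuous, with at most quadratic growth in $(x,\nu)$. Let $\mathcal G$ be a $\sigma$-algebra independent of $W^1$, for which $\xi^1$ and some uniform random variable are measurable. In the filtration generated by $\mathcal G$ and $W^1$, the process $\mathcal S$ is the Snell envelope of $G$, and the time (1.2), computed along $X^1$, is optimal.*

We include $(\xi^i,W^i)_{i\ge2}$ in $\mathcal G$, so that all $\mathbb F^N$-stopping times are allowed. Thus $\mathcal S\ge G$ is a continuous supermartingale with $\mathbb E\sup_t|\mathcal S_t|<\infty$, and $\mathbb E\mathcal S_\tau=V$ whenever $\tau\le\hat\tau$.

**The particle system.** Let $\mathbf X^N=(X^{i,N})_{i\le N}$ solve (1.3) with $X^{i,N}_0=\xi^i$. Define

$$G^N_t=\int_0^tf(s,X^{1,N}_s,\mu^N_s)\,ds+g(X^{1,N}_t),\qquad J^N(\tau)=\mathbb E G^N_\tau,$$

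and let $V^N$ be the supremum of $J^N$ over $\mathbb F^N$-stopping times $\tau\le T$. Stopping does not alter (1.3), so by symmetry $V^N$ is also the value of a planner who chooses one time per particle and maximizes the average reward.

To treat both rules together, let $\nu^N_t$ denote either $\mu_t$ or $\mu^N_t$, and set

$$\tau^N_\varepsilon=\inf\{t:w(t,X^{1,N}_t,\nu^N_t)\le\varepsilon\},\qquad\varepsilon\ge0.$$

Then $\tau^N_0$ is $\tau^N_L$ or $\tau^N_E$.

**Proposition 2.2.** *As $N\to\infty$,*

$$\mathbb E\sup_t\Big(|X^{1,N}_t-X^1_t|^2+\mathcal W_2^2(\mu^N_t,\mu_t)+|G^N_t-G_t|\Big)\to0, \tag{2.3}$$

*and $V^N\to V$. For every $\varepsilon\ge0$,*

$$J^N(\tau^N_\varepsilon)\ge\mathbb E\mathcal S_{\tau^N_\varepsilon}-\varepsilon-o(1). \tag{2.4}$$

*If $\varepsilon>0$, then $\liminf_NJ^N(\tau^N_\varepsilon)\ge V-\varepsilon$.*

**Proof.** The law of large numbers in $\mathcal P_2(C([0,T];\mathbb R^d))$ gives

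$$\alpha_N:=\mathbb E\sup_t\mathcal W_2^2\Big(\frac1N\sum_{i=1}^N\delta_{X^i_t},\mu_t\Big)\to0.$$

As in Sznitman's coupling argument [12], exchangeability and Gronwall's lemma bound the first two terms of (2.3) by $C\alpha_N$. The third tends to zero in probability by (A)-2, and is uniformly integrable by (A)-3. This proves (2.3), and hence $V^N\to V$.

Write $w_t=w(t,X^1_t,\mu_t)$ and $w^N_t=w(t,X^{1,N}_t,\nu^N_t)$. Since $w$ is continuous and the path $(t,X^1_t,\mu_t)$ has compact range, $e_N=\sup_t|w^N_t-w_t|$ tends to zero in probability. At time $\tau^N_\varepsilon$ we have $\mathcal S-G\le\varepsilon+\min(e_N,\sup_tw_t)$. Dominated convergence and (2.3) give (2.4).

If $\varepsilon>0$, then $\tau^N_\varepsilon\le\hat\tau$ on $\{e_N<\varepsilon\}$. Therefore $\mathbb E\mathcal S_{\tau^N_\varepsilon}\to V$. ∎

So the rules can fail only by stopping too late, and a fixed tolerance $\varepsilon>0$ limits the asymptotic loss to $\varepsilon$.

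## 3 Models in which the rule waits until the horizon

Throughout this section $T=2$, $m=1$ and $f(t)=1-t$. The last coordinate $p$ of the state is called the price, and $g(x)=\gamma(p)$. The function $\gamma\ge0$ is continuous with at most quadratic growth, and $\gamma(0)=0$.

In each model the limit price is identically zero. Hence $G_t=t-t^2/2$, the only optimal time is $1$, and $V=1/2$. The minimum of $G$ is $G_2=0$. By (2.3),

$$\mathbb P(\tau^N_0=2)\to1\quad\Longrightarrow\quad J^N(\tau^N_0)\to0=\inf_\tau\mathbb EG_\tau .$$

At a state with $p=0$, we have $w>0$ for $t<1$, because $f>0$ on $[0,1)$ and $\gamma\geq0$. Moreover, since $f\ge-1$, the forecast price $\hat P$ satisfies

$$w(t,x,\nu)\ge\mathbb E\gamma(\hat P_\theta)-\mathbb E[\theta-t] \tag{3.1}$$

for every $\theta$ allowed in (2.2). It is therefore enough to show that the true price stays at zero, while the right side of (3.1) can be made positive at every $t\in[1,2)$.

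**The limit rule.** Here linear coefficients suffice.

**Theorem 3.1.** *Let $X=(Y,Z,P)$ have initial law $\mathcal N(0,1)\otimes\delta_0\otimes\delta_0$, with $dY_t=0$ and $dZ_t=\mathbb E[Y_t]\,dt$. Suppose that either*

*(a) $dP_t=(Z_t-\mathbb E[Z_t])\,dW_t$ and $\limsup_{r\downarrow0}\,(\gamma(r)+\gamma(-r))/r^2=\infty$; or*

*(b) $dP_t=(Z_t-\mathbb E[Z_t])\,dt$, the function $\gamma$ is even, and $\limsup_{r\downarrow0}\gamma(r)/r=\infty$.*

*Then $\tau^N_L=2$ almost surely, for every $N$.*

**Proof.** In the limit model $Z\equiv P\equiv0$. In the particle system, let $\bar Y$ be the average of the first coordinates, which is almost surely nonzero. Every particle has $Z^{i,N}_t=t\bar Y$, so every price is zero.

Fix $t\in[1,2)$ and put $z=t\bar Y\ne0$. The forecast based on $\mu_t$ keeps the second coordinate at $z$ and its population mean at zero.

In case (a), $\hat P_s=z(W_s-W_t)$. Let $\theta$ be its exit time from $(-r,r)$, capped at $2$. Then $\mathbb E[\theta-t]\le r^2/z^2$, and $\mathbb P(\theta<2)\ge1/2$ for small $r$. By symmetry, the right side of (3.1) is at least

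$$\tfrac14(\gamma(r)+\gamma(-r))-r^2/z^2 .$$

In case (b), $\hat P_s=z(s-t)$, and $\theta=t+r/|z|$ gives $\gamma(r)-r/|z|$. Each bound is positive for suitable small $r$. ∎

**The empirical rule.** Now the forecast starts from the true configuration, so the error has to be created afresh at each instant. We use the fact that the forecast spreads out every atom of the empirical measure, while the particle system only moves the atoms. Write $\lambda=\mathcal N(0,1)$.

**Theorem 3.2.** *There is a Lipschitz function $\psi:\mathcal P_2(\mathbb R)\to[0,1]$, with $\psi(\lambda)=0$, for which the following holds. Let $X=(Y,P)$ have initial law $\lambda\otimes\delta_0$, with $dY_t=-Y_t\,dt+\sqrt2\,dW_t$. Suppose that either*

*(a) $dP_t=\psi(\mathbb P_{Y_t})\,dW_t$ and $\gamma(p)=p^+$; or*

*(b) $dP_t=\psi(\mathbb P_{Y_t})\,dt$ and $\gamma(p)=(p^+)^{2/3}$.*

*Then $\mathbb P(\tau^N_E=2)\to1$.*

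The first coordinates $Y^i$ of the particles are independent stationary Ornstein–Uhlenbeck processes. Let $\lambda^N_t$ be their empirical measure. For $\nu\in\mathcal P_2(\mathbb R)$, let $O_h\nu$ be the law of $Y_h$ when $Y_0\sim\nu$.

We want $\psi$ to vanish at $\lambda^N_t$ but not at $O_h\lambda^N_t$. It cannot vanish on all empirical measures, since these are dense. The next lemma selects a suitable subset.

**Lemma 3.1.** *There is a set $\mathcal K\subset\mathcal P_2(\mathbb R)$, containing $\lambda$, such that:*

*(i) on an event of probability tending to one, $\lambda^N_t\in\mathcal K$ for all $t\in[0,2]$;*

*(ii) for each finitely supported $\nu$, we have $\operatorname{dist}_{\mathcal W_2}(O_h\nu,\mathcal K)\ge\sqrt h/10$ for all sufficiently small $h>0$.*

**Proof.** *Step 1. Construction.* By the law of large numbers on path space, there are $r_N\to0$ such that

$$\mathbb P\big(\sup\nolimits_t\mathcal W_2(\lambda^N_t,\lambda)\le r_N\big)\to1.$$

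For distinct $i,j,k$, the process $e^t(Y^i_t-Y^j_t,Y^i_t-Y^k_t)$ is a planar Brownian motion, up to an invertible linear map and a deterministic time change. It starts away from the origin almost surely, so it never reaches it. Thus three particles never meet. By continuity of the paths, we can choose $\ell_N>0$ such that, with probability at least $1-1/N$, every triple among $Y^1,\dots,Y^N$ has diameter greater than $\ell_N$ throughout $[0,2]$.

Let $\mathcal K_N$ consist of the finitely supported $\pi$ such that $\mathcal W_2(\pi,\lambda)\le r_N$ and every interval of length $\ell_N$ contains at most two atoms of $\pi$. Then $\mathcal K=\{\lambda\}\cup\bigcup_{N\ge3}\mathcal K_N$ satisfies (i).

*Step 2. Proof of (ii).* Let $a=\mathcal W_2(\nu,\lambda)>0$, and choose $M\ge3$ with $r_N\le a/3$ for all $N>M$. For small $h$ we have $\mathcal W_2(O_h\nu,\nu)\le a/3$. Then $O_h\nu$ is at distance at least $a/3$ from $\lambda$ and from every $\mathcal K_N$ with $N>M$.

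Now let $\pi\in\mathcal K_N$ with $N\le M$. The measure $O_h\nu$ is a mixture of Gaussian laws of variance $v^2=1-e^{-2h}$. Take $h$ so small that $v^2\ge h$ and $6v\le\min_{3\le N\le M}\ell_N$. For a component centred at $c$, one of the three intervals

$$(c-3v,c-v),\qquad(c-v,c+v),\qquad(c+v,c+3v)$$

contains no atom of $\pi$. The middle half of that interval is at distance at least $v/2$ from $\operatorname{supp}\pi$. Its mass under the component is at least $\lambda([3/2,5/2])>0.04$. Consequently

$$\mathcal W_2^2(O_h\nu,\pi)\ge\int\operatorname{dist}(y,\operatorname{supp}\pi)^2\,O_h\nu(dy)\ge0.04\,\frac{v^2}4\ge\frac h{100}.\qquad∎$$

**Proof of Theorem 3.2.** Set $\psi=\min\{1,100\operatorname{dist}_{\mathcal W_2}(\cdot,\mathcal K)\}$. This function is Lipschitz and vanishes on $\mathcal K$. So (A) holds and the limit price is zero. On the event of Lemma 3.1(i), the prices of all the particles are zero on $[0,2]$ as well.

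Fix an outcome in this event and a time $t\in[1,2)$. The first marginal of the flow restarted from $\mu^N_t$ is $O_h\lambda^N_t$ at time $t+h$. By Lemma 3.1(ii), $\psi(O_h\lambda^N_t)\ge10\sqrt h$ for all small $h$.

In case (a), $\hat P_{t+h}$ is therefore a centred Gaussian variable of variance at least $50h^2$, which gives $\mathbb E\gamma(\hat P_{t+h})\ge2h$. In case (b), $\hat P_{t+h}\ge\frac{20}3h^{3/2}$, which gives $\gamma(\hat P_{t+h})\ge2h$. In both cases, (3.1) with $\theta=t+h$ yields $w(t,X^{1,N}_t,\mu^N_t)\ge h>0$. ∎

**Remark 3.1.** The failure does not require an atom at a singular point of the payoff. In model (b), start from the standard Gaussian law on $\mathbb R^2$ and use the $2/3$-Hölder function of Takagi type

$$\gamma(p)=\sum_{k\ge0}16^{-k}\operatorname{dist}(64^kp,\mathbb Z).$$

For almost every $p$, the fractional part of $64^kp$ lies in $[0,1/4]$ for infinitely many $k$. For such a $k$, increase $p$ by $r=64^{-k}/4$. The $k$-th term grows by $16^{-k}/4$, the later terms are unchanged, and the earlier ones change by at most $16^{-k}/12$ in total. So $\gamma$ gains at least $16^{-k}/6$.

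For large $k$, the forecast price covers the distance $r$ in a time at most $(3r/20)^{2/3}<16^{-k}/8$. On the event of Lemma 3.1(i) the true price is constant, so $w>0$ along the path at every $t<2$. Again $\mathbb P(\tau^N_E=2)\to1$, and the asymptotic loss is $1/2$.

At the cost of a rougher payoff, the interaction can be smooth and depend on only two means.

**Proposition 3.1.** *Let $\phi\in C_c^\infty(\mathbb R)$ equal $y^2$ on $[-1,1]$. Let $X=(Y,Q,Z,P)$ start at the origin and solve*

$$dY_t=dW_t,\quad dQ_t=\phi'(\mathbb EY_t)\,dW_t,\quad dZ_t=R_t\,dt,\quad dP_t=(2Z_t-tR_t)\,dW_t,$$

*where $R_t=\phi(\mathbb EY_t)-\mathbb EQ_t$. If $\gamma(p)=|p|^\beta$ with $0<\beta<2/3$, then $\mathbb P(\tau^N_E=2)\to1$.*

**Proof.** In the limit model $Q,R,Z,P$ vanish. In the particle system, denote empirical means by bars and work on the event $\{\sup_t|\bar Y_t|<1\}$, whose probability tends to one. Itô's formula gives $\phi(\bar Y_t)-\bar Q_t=t/N$. Hence $Z^{i,N}_t=t^2/(2N)$ and all prices are zero.

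In the flow restarted from $\mu^N_t$, the two means are constant, so $R$ stays at $t/N$. The forecast volatility of the price at time $t+h$ is then $ht/N$. Thus $\hat P_{t+h}$ is centred Gaussian with variance $t^2h^3/(3N^2)$. For $t\ge1$ we get $\mathbb E\gamma(\hat P_{t+h})=c\,h^{3\beta/2}$ with $c>0$, which exceeds $h$ for small $h$. ∎

## 4 Asymptotic optimality for regular payoffs

**Theorem 4.1.** *Under (A), the limit rule is asymptotically optimal if either*

- *(L1) $g$ has a Lipschitz gradient; or*
- *(L2) $\sigma$ is measure-free and $g$ is Lipschitz.*

*The empirical rule is asymptotically optimal if either*

- *(E1) $g\in C^1$ and $\nabla g$ has at most linear growth; or*
- *(E2) $\sigma$ is measure-free and $\sup_{|x-y|\le r}|g(x)-g(y)|=o(r^{2/3})$ as $r\downarrow0$.*

**Remark 4.1.** Each regularity condition on $g$ is sharp. Let $\omega$ be a concave modulus of continuity.

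- If $\omega(r)/r\to\infty$, Theorem 3.1(a) applies to $\gamma(p)=\int_0^{|p|}\omega$, and Theorem 3.1(b) applies to $\gamma(p)=\omega(|p|)$. So no weaker modulus can replace "Lipschitz" in (L1) or (L2).
- By Theorem 3.2(a), condition (E1) cannot be relaxed to Lipschitz continuity, even for convex $g$.
- If $\limsup_{r\downarrow0}\omega(r)r^{-2/3}>0$, the proof of Theorem 3.2(b) works for $\gamma(p)=\omega(p^+)$, after multiplying $\psi$ by a large constant. So (E2) cannot be relaxed to any such modulus.

The proof rests on two lemmas about the particle system restarted near the limit flow. Fix $R\ge1$ and $r>0$. Call $(t,\mathbf x)$ *regular* if

$$t<T,\qquad|x_1|\le R,\qquad\mathcal W_2(\mu_{\mathbf x},\mu_t)\le r.$$

Put $\delta^2=r^2+\alpha_N+1/N$, and suppose $\delta\le1$. Constants $C$ depend only on $R$ and the model, with further dependence shown by subscripts.

For a regular $(t,\mathbf x)$, let $\nu=\mu_t$ for the limit rule and $\nu=\mu_{\mathbf x}$ for the empirical rule, and write $\nu_s=\mathbb P^{t,\nu}_s$. Let $(Y^i)_{i\le N}$ solve (1.3) from $(t,\mathbf x)$, with empirical measure $\mu^Y_s$. Let $\hat Y^i$ be the forecast (2.1) from $(t,x_i,\nu)$, driven by $W^i$. Set

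$$H=\hat Y^1-x_1,\qquad D=Y^1-\hat Y^1,\qquad\Delta_s=\mathcal W_2(\mu^Y_s,\nu_s).$$

Finally, let $\theta$ be a $[t,T]$-valued stopping time of $(W^1_s-W^1_t)_{s\ge t}$. Write $\Theta=\mathbb E[\theta-t]$, and $Z^*=\sup_{t\le s\le\theta}|Z_s|$ for any process $Z$. What matters in the next lemma is that every bound is proportional to $\Theta$, however small $\Theta$ is.

**Lemma 4.1.** *For every $\kappa>0$,*

$$\mathbb E\big[(H^*)^2+(H^*)^4\big]\le C\Theta, \tag{4.1}$$

$$\mathbb E\int_t^\theta\Delta_s^2\,ds+\mathbb E(D^*)^2\le C\delta^2\Theta, \tag{4.2}$$

$$\mathbb E\int_t^\theta\big|f(s,Y^1_s,\mu^Y_s)-f(s,\hat Y^1_s,\nu_s)\big|\,ds\le(\kappa+C_\kappa\delta^2)\Theta. \tag{4.3}$$

*For the empirical rule we also have*

$$\mathbb E(\Delta^*)^2\le C\Theta. \tag{4.4}$$

*Estimates (4.2) and (4.3) remain valid if the first equation of the particle system is replaced by $Y^1=\hat Y^1$.*

**Proof.** We use the standard bounds $\|\nu_s\|_2\le C$, $\mathcal W_2(\nu_s,\mu_s)\le Cr$ and $\mathcal W_2^2(\nu_s,\nu)\le C(s-t)$.

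*Step 1. Proof of (4.1) and (4.4).* For $q\in\{2,4\}$, let $u(s)=\mathbb E\sup_{[t,s\wedge\theta]}|H|^q$. Linear growth and the Burkholder–Davis–Gundy (BDG) inequality give

$$u(s)\le C\,\mathbb E\int_t^{s\wedge\theta}(1+|H_v|^q)\,dv\le C\Theta+C\int_t^su(v)\,dv.$$

Gronwall's lemma yields (4.1). Since $\|\mu_{\mathbf x}\|_2\le C$, the same argument applied to $\frac1N\sum_i|Y^i-x_i|^2$ gives

$$\mathbb E\sup_{t\le s\le\theta}\mathcal W_2^2(\mu^Y_s,\mu_{\mathbf x})\le C\Theta.$$

When $\nu=\mu_{\mathbf x}$, the triangle inequality then gives (4.4).

*Step 2. The empirical measure $\hat\mu_s$ of $(\hat Y^i_s)_{1\le i\le N}$ satisfies $\mathbb E\mathcal W_2^2(\hat\mu_s,\nu_s)\le C\delta^2$.* Take independent samples $\zeta^1,\dots,\zeta^N$ of $\mu_t$, independent of the Brownian motions. Let the permutation $\pi$ match them optimally with $\mathbf x$. Then

$$\mathbb E\,\frac1N\sum_i|x_i-\zeta^{\pi(i)}|^2\le2r^2+2\alpha_N.$$

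Solve (2.1) from $(t,\zeta^{\pi(i)},\mu_t)$ with noise $W^i$. Conditionally on the samples, the permuted noises are still independent Brownian motions. The empirical measure of these solutions at time $s$ is therefore that of $N$ independent samples of $\mu_s$, and its mean square distance to $\mu_s$ is at most $\alpha_N$. By Lipschitz stability of (2.1), its mean square distance to $\hat\mu_s$ is at most $C(r^2+\alpha_N)$. The claim follows.

*Step 3. Proof of (4.2).* Let $\hat Y^0$ be the forecast from $(t,x_1,\nu)$ driven by $W^0$. Let $\hat\mu'_s$ be the empirical measure of $\hat Y^0_s,\hat Y^2_s,\dots,\hat Y^N_s$. It has the same law as $\hat\mu_s$ and is independent of $\theta$. Moreover

$$\mathcal W_2^2(\hat\mu_s,\hat\mu'_s)\le\frac2N\big(|H_s|^2+|\hat Y^0_s-x_1|^2\big).$$

Independence, Step 2 and (4.1) now imply

$$\mathbb E\int_t^\theta\mathcal W_2^2(\hat\mu_s,\nu_s)\,ds\le C\delta^2\Theta.$$

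Put $a_s=\frac1N\sum_i|Y^i_s-\hat Y^i_s|^2$, so that $\Delta_s^2\le2a_s+2\mathcal W_2^2(\hat\mu_s,\nu_s)$. The Lipschitz condition gives

$$\mathbb Ea_{s\wedge\theta}\le C\,\mathbb E\int_t^{s\wedge\theta}(a_v+\Delta_v^2)\,dv\le C\delta^2\Theta+C\int_t^s\mathbb Ea_{v\wedge\theta}\,dv.$$

By Gronwall's lemma $\mathbb Ea_{s\wedge\theta}\le C\delta^2\Theta$, which bounds the first term in (4.2). BDG and Gronwall's lemma, applied to $D$, bound the second term by $C$ times the first. If $Y^1=\hat Y^1$, the term $i=1$ of $a_s$ vanishes and the argument is unchanged.

*Step 4. Proof of (4.3).* For $n\ge1$, Assumption (A) yields

$$\big|f(s,Y^1_s,\mu^Y_s)-f(s,\hat Y^1_s,\nu_s)\big|\le\frac\kappa2+C_{\kappa,n}\big(|D_s|^2+\Delta_s^2\big)+\frac C{n^2}|\hat Y^1_s|^4.$$

Indeed, use local uniform continuity when $|\hat Y^1_s|\le n$ and $|D_s|+\Delta_s$ is small, and use the growth bound otherwise. Integrate up to $\theta$, apply (4.1) and (4.2), and choose $n$ large. ∎

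The second lemma compares the rule with the exact optimal time of a slightly subsidized particle problem. Measuring the incentive to continue by a running subsidy is the idea behind the Gittins index; see [8].

**Lemma 4.2.** *Let $(f_\eta,g_\eta)$ be rewards satisfying (A) and converging uniformly to $(f,g)$ as $\eta\downarrow0$. Set*

$$U^N_\eta(t,\mathbf x)=\sup_\tau\mathbb E\Big[\int_t^\tau f_\eta(s,Y^1_s,\mu^Y_s)\,ds+g_\eta(Y^1_\tau)\Big],$$

*where $\tau$ ranges over the $[t,T]$-valued stopping times of the increments of $W^1,\dots,W^N$. Suppose that for every small $\eta$ and every $R$ there is $\delta_0>0$ such that, whenever $\delta\le\delta_0$ and $(t,\mathbf x)$ is regular,*

$$w(t,x_1,\nu)>0\quad\Longrightarrow\quad U^N_\eta(t,\mathbf x)>g_\eta(x_1). \tag{4.5}$$

*Then the corresponding rule is asymptotically optimal.*

**Proof.** Fix $\eta$ and $R$, take $r=\delta_0/2$, and let $N$ be so large that $\delta\le\delta_0$. The particle system is a Lipschitz diffusion in $\mathbb R^{Nd}$. Proposition 2.1, applied to it with no dependence on the law, shows that $U^N_\eta$ is continuous and that

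$$\tau^\eta=\inf\{t:U^N_\eta(t,\mathbf X^N_t)=g_\eta(X^{1,N}_t)\}$$

is optimal for the rewards $(f_\eta,g_\eta)$. Hence $J^N(\tau^\eta)\ge V^N-2e_\eta$, where $e_\eta=T\|f_\eta-f\|_\infty+\|g_\eta-g\|_\infty$.

Let $\rho$ be the first time at which $|X^{1,N}_t|\ge R$ or $\mathcal W_2(\mu^N_t,\mu_t)\ge r$, capped at $T$. By (4.5), $\tau^N_0\wedge\rho\le\tau^\eta$. The supermartingale property and Proposition 2.2 give

$$\mathbb E\mathcal S_{\tau^N_0\wedge\rho}\ge\mathbb E\mathcal S_{\tau^\eta}\ge\mathbb EG_{\tau^\eta}\ge V-2e_\eta-o(1).$$

By (2.3),

$$\limsup_N\mathbb E\big|\mathcal S_{\tau^N_0}-\mathcal S_{\tau^N_0\wedge\rho}\big|\le2\,\mathbb E\Big[\sup_t|\mathcal S_t|\;\mathbf 1_{\{\sup_t|X^1_t|\ge R-1\}}\Big].$$

Letting $R\to\infty$ and $\eta\to0$, we obtain $\liminf_N\mathbb E\mathcal S_{\tau^N_0}\ge V$. The conclusion follows from (2.4) and $J^N(\tau^N_0)\le V^N\to V$. ∎

**Proof of Theorem 4.1.** *Step 1. Reduction.* We apply Lemma 4.2 with $f_\eta=f+\eta$ and $g_\eta=g$. If $w(t,x_1,\nu)>0$, then (2.2) provides a stopping time $\theta$ of the increments of $W^1$ such that

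$$\mathbb E\Big[\int_t^\theta f(s,\hat Y^1_s,\nu_s)\,ds+g(\hat Y^1_\theta)\Big]>g(x_1). \tag{4.6}$$

Use the same $\theta$ in the subsidized particle problem, where it collects an additional $\eta\Theta$. In view of (4.3), it suffices to prove that for every $\kappa>0$,

$$\big|\mathbb E[g(Y^1_\theta)-g(\hat Y^1_\theta)]\big|\le(C\kappa+C_\kappa\delta)\Theta. \tag{4.7}$$

Choosing first $\kappa$ and then $\delta_0$ small makes the total error at most $\eta\Theta$, which gives (4.5).

*Step 2. Estimates on $D$.* Write $D=A+M$, with $A$ the drift part and $M$ the martingale part. Then

$$A^*\le C\int_t^\theta(|D_s|+\Delta_s)\,ds,\qquad\langle M\rangle_\theta\le C(\theta-t)(D^*+\Delta^*)^2.$$

If $\sigma$ is measure-free, $\Delta^*$ can be omitted from the second bound.

The Cauchy–Schwarz inequality and (4.2) give $\mathbb EA^*\le C\delta\Theta$. Since $\mathbb EM_\theta=0$, we always have

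$$|\mathbb ED_\theta|\le C\delta\Theta. \tag{4.8}$$

By BDG, $\mathbb EM^*\le C\,\mathbb E\langle M\rangle_\theta^{1/2}$. Applying Cauchy–Schwarz with (4.2) and (4.4), we get

$$\mathbb ED^*\le C\Theta\quad\text{for the empirical rule}, \tag{4.9}$$

$$\mathbb ED^*\le C\delta\Theta\quad\text{if $\sigma$ is measure-free}. \tag{4.10}$$

For the empirical rule with measure-free $\sigma$, BDG with exponent $2/3$ and Hölder's inequality give

$$\begin{aligned}\mathbb E(D^*)^{2/3}&\le C\,\mathbb E\big[(\theta-t)^{2/3}(D^*+\Delta^*)^{2/3}\big]+C\,\mathbb E\big[(\theta-t)^{1/3}(D^*)^{2/3}\big]\\&\le C\Theta^{2/3}\big(\mathbb E(D^*+\Delta^*)^2\big)^{1/3}+C\Theta^{1/3}(\mathbb ED^*)^{2/3}\le C\Theta.\end{aligned} \tag{4.11}$$

*Step 3. Cases (E1) and (L1).* Under (E1), continuity and linear growth of $\nabla g$ imply

$$|\nabla g(y)-\nabla g(x_1)|\le\kappa+C_\kappa|y-x_1|\qquad\text{for all }y\in\mathbb R^d,\ |x_1|\le R.$$

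Integrating along the segment from $\hat Y^1_\theta$ to $Y^1_\theta$, we find

$$\big|g(Y^1_\theta)-g(\hat Y^1_\theta)-\nabla g(x_1)\cdot D_\theta\big|\le\kappa D^*+C_\kappa(H^*+D^*)D^*.$$

By (4.1) and (4.2), the last term has expectation at most $C_\kappa\delta\Theta$. Together with (4.8) and (4.9), this proves (4.7). Under (L1), the same inequalities hold without the term $\kappa D^*$, so (4.9) is not needed.

*Step 4. Cases (L2) and (E2).* Under (L2), estimate (4.7) follows directly from (4.10). Under (E2), subadditivity of the modulus of continuity gives

$$|g(x)-g(y)|\le\kappa|x-y|^{2/3}+C_\kappa|x-y|.$$

Then (4.7) follows from (4.10) and (4.11). ∎

## 5 Non-degenerate noise

If the interaction is only in the drift and the noise is non-degenerate, a change of measure can absorb the forecast error.

**Theorem 5.1.** *In addition to (A), suppose that $b,f,g$ are bounded, that $m=d$, and that $\sigma$ is measure-free and invertible with bounded inverse. Then both rules are asymptotically optimal.*

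**Proof.** We verify (4.5) for

$$f_\eta=f+(2+2\|f\|_\infty\|g\|_\infty)\eta,\qquad g_\eta=g+\eta g^2,$$

where $\eta\le1$ and $2\eta\|g\|_\infty<1$. Let $(t,\mathbf x)$ be regular and let $\theta$ satisfy (4.6).

*Step 1. Change of measure.* Consider the modified system of Lemma 4.1, in which $Y^1=\hat Y^1$. The process

$$\beta_s=\sigma(s,Y^1_s)^{-1}\big(b(s,Y^1_s,\mu^Y_s)-b(s,Y^1_s,\nu_s)\big)$$

is bounded and satisfies $|\beta_s|\le C\Delta_s$. Let $L$ be the stochastic exponential of $\int_t^\cdot\beta\cdot dW^1$. By Girsanov's theorem, $(Y^i)$ solves the true system (1.3) under $L_T\cdot\mathbb P$.

Since $\sigma$ is invertible, $\theta$ is a stopping time of the filtration of $Y^1$. By strong uniqueness for (1.3), it is therefore admissible for $U^N_\eta$. Hence

$$U^N_\eta(t,\mathbf x)-g_\eta(x_1)\ge\mathbb E[L_\theta\Gamma],\qquad\Gamma=\int_t^\theta f_\eta(s,Y^1_s,\mu^Y_s)\,ds+g_\eta(Y^1_\theta)-g_\eta(x_1).$$

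Itô's isometry and the boundedness of $\beta$ give

$$\mathbb E(L_{s\wedge\theta}-1)^2\le2\,\mathbb E\int_t^\theta|\beta_v|^2dv+C\int_t^s\mathbb E(L_{v\wedge\theta}-1)^2dv.$$

By (4.2) and Gronwall's lemma, $\mathbb E(L_\theta-1)^2\le C\delta^2\Theta$.

*Step 2. The subsidy covers the error.* Put $I=\int_t^\theta f(s,Y^1_s,\nu_s)\,ds$ and $B=g(Y^1_\theta)-g(x_1)$. Then $\mathbb E[I+B]>0$ by (4.6), and

$$I+g_\eta(Y^1_\theta)-g_\eta(x_1)=(1+2\eta g(x_1))(I+B)-2\eta g(x_1)I+\eta B^2.$$

We have $|\mathbb EI|\le\|f\|_\infty\Theta$, and for small $\delta$ the left side of (4.3) is at most $\eta\Theta$. The choice of $f_\eta$ therefore yields

$$\mathbb E\Gamma>\eta(\Theta+\mathbb EB^2).$$

Also $|\Gamma|\le C(\theta-t+|B|)$, so $\mathbb E\Gamma^2\le C(\Theta+\mathbb EB^2)$. By Step 1 and the Cauchy–Schwarz inequality,

$$\mathbb E[L_\theta\Gamma]>(\eta-C\delta)(\Theta+\mathbb EB^2).$$

This proves (4.5) for small $\delta$, and Lemma 4.2 applies. ∎

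**Remark 5.1.** The thresholds of Theorem 4.1 are sharp over the whole class (A), and two narrower classes are not settled here. We do not know whether the rules can fail when $\sigma$ is uniformly non-degenerate and depends on the measure. For smooth coefficients depending on finitely many means, Proposition 3.1 and Theorem 4.1 only place the critical exponent of the empirical rule between $2/3$ and $1$.
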